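# One Lateral Connection or None: Spurious Equilibria-free Whitening Rules for the Blind Separation of Skewed Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi, Liu and Cichocki separate $n$ independent skewed sources by a whitening rule with a quadratic nonlinearity. They use $n(n-1)/2$ adaptive lateral connections to exclude spurious equilibria. We ask how many are needed if the averaged dynamics must have an exponentially stable equilibrium and no spurious nonsingular one. On the class of sources with at most one zero skewness, the answer is exactly one for every $n\ge2$. If all sources are skewed and the ratios of their absolute skewnesses are below a known bound $\rho>1$, the answer is one for $n=2$ and zero for every $n\ge3$. For three sources no bound is needed. The constructions use quadratic nonlinearities. The lower bounds cover whitening rules with any $C^1$ nonlinearity that, together with its derivative, grows at most polynomially. Global convergence is not claimed.

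**Key Words:** blind source separation, skewness, lateral connections, spurious equilibria, lower bounds.

## 1 Introduction

An adaptive rule for blind source separation comes to rest when certain moments of its outputs vanish. An equilibrium is *spurious* if this happens while the sources are still mixed. After whitening, $n(n-1)/2$ rotation parameters remain, and a feedforward rule of the EASI type [2] imposes just as many equations on them. Such a square nonlinear system usually has unwanted roots.

Choi, Liu and Cichocki [3] removed these roots for skewed sources by doubling the number of equations. Their network has $n(n-1)/2$ lateral connections and enforces all $n(n-1)$ conditions $E\{y_iy_j^2\}=0$, $i\ne j$. Related criteria appear in [7, 9]. Third-order statistics identify the sources exactly when at most one skewness is zero [4, Theorem 5.3 and Remark 5.4]. The $n(n-1)$ pairwise conditions suffice on this whole class [7], [8, Theorem 4.4]. For sources that are only pairwise mean independent, no pairwise condition can be dropped [8, Theorem 1.5].

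We show that for independent sources all but one of the extra equations can be removed, while keeping a stable separating equilibrium. The least number of lateral connections in a whitening network is as follows.

| Sources | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| all skewed, with a known ratio bound $\rho>1$ | 1 | 0 | 0 |
| all skewed | 1 | 0 | 0 or 1 (open) |
| at most one unskewed | 1 | 1 | 1 |

Each zero in the table is a square system of third-order moment equations whose only orthogonal roots are the separating ones. We know of no earlier system of this kind. The table also bears on a question raised in [3], namely how small a skewness can be tolerated. As far as equilibria are concerned, a feedforward rule for $n\ge3$ can be designed for any prescribed positive relative skewness. Reaching zero takes exactly one lateral connection.

## 2 Neural Network Model and Learning Algorithms

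Let $x=As$ with $n\ge2$. We assume the following.

**A1:** $A\in\mathbb R^{n\times n}$ is nonsingular.

**A2:** The sources $s_k$ are independent, with zero mean, unit variance and finite moments of all orders. (The constructions need only third moments.)

Write $\mu=(\mu_1,\dots,\mu_n)$ for the law of $s$, and put $\kappa_k=E\{s_k^3\}$. We use two kinds of classes.

- For $1<\rho\le\infty$, $\mathcal S_\rho$ consists of the laws with all $\kappa_k\neq0$ and $\max_k|\kappa_k|/\min_k|\kappa_k|<\rho$. Thus $\mathcal S_\infty$ expresses the skewness assumption of [3].
- $\mathcal S_*$ consists of the laws with at most one $\kappa_k=0$.

The network and its learning rule have the form

$$y=Wx-Uy,\qquad \frac{dW}{dt}=\{I-yy^T+B(y)\}W,\qquad \frac{du_{ij}}{dt}=\psi_{ij}(y).\tag{1}$$

Here $B(y)$ is antisymmetric and $U$ is strictly lower triangular. The adaptive entries of $U$ are the *lateral connections*, and its other entries are zero. The rule is *feedforward* if $U=0$. The functions $B$ and $\psi_{ij}$ are $C^1$, and they and their first derivatives grow at most polynomially. The algorithm of [3], with unit target variances, has $B_{ij}=y_iy_j^2-y_i^2y_j$ and $\psi_{ij}=\gamma y_iy_j^2$ for all $i>j$.

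We study the averaged equations on nonsingular $W$, and write a bar for expectation. Then $y=Gs$ with $G=(I+U)^{-1}WA$. Taking symmetric and antisymmetric parts shows that the equilibria are given by

$$GG^T=I,\qquad \bar B=0,\qquad \bar\psi_{ij}=0.\tag{2}$$

An equilibrium is *spurious* if $G$ is not a signed permutation matrix. An equilibrium with $G=G_*$ is *exponentially stable* if trajectories that start near it stay near it and satisfy $\|G(t)-G_*\|\le Ce^{-ct}\|G(0)-G_*\|$ for some $C,c>0$.

A rule is *valid* on a class if, for each law in the class, it has an exponentially stable equilibrium and no spurious equilibrium. Stability must be required, since a constant $B\neq0$ has no equilibria at all.

Both of our algorithms use an integer $p\le n$. For $i\le p$ put

$$h_i(y)=y_i\Big(2\sum_{j\le p,\ j\ne i}y_j^2+\sum_{j>p}y_j^2\Big),$$

and define the first $p$ rows of $B$ by

$$B_{ij}=y_i^2y_j\quad(i\le p,\ j>i,\ j\ne p),\qquad B_{ip}=-h_i\quad(i<p).\tag{3}$$

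**Algorithm 1 (one lateral connection).** Take $p=n$ in (3). The only lateral weight is $u=u_{n1}$, and $du/dt=\gamma h_n(y)$ with $\gamma>0$.

**Algorithm 2 (feedforward, $n\ge3$).** Take $p=n-3$ in (3). With $(a,b,c)=(n-2,n-1,n)$, put

$$B_{ab}=-y_a(y_b^2+2y_c^2)+Mh_p,\qquad B_{bc}=y_b(y_a^2-y_c^2),\qquad B_{ac}=y_c(2y_a^2+y_b^2).\tag{4}$$

For $n\ge4$ the gain is $M=10^4n^5\rho^6$. For $n=3$ the term $Mh_p$ is omitted.

In Algorithm 1, the lateral weight enforces the single extra equation $\bar h_p=0$. In Algorithm 2, the last three outputs take over this task: they cannot come to rest unless $\bar h_p$ is small.

## 3 Analysis of the Algorithms

For $G=Q=[q_{ik}]$ write

$$t_{ijl}=E\{y_iy_jy_l\}=\sum_k\kappa_kq_{ik}q_{jk}q_{lk},\qquad \Delta_i=\sum_{j,l}t_{ijl}^2-t_{iii}^2\ \ge0.$$

The first lemma starts from a contraction of the known quadratic equations of orthogonally decomposable tensors [1]. The vector $m$ in its proof is the skewness vector of [6].

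**Lemma 1** *Let $Q$ be orthogonal, and suppose that $t_{iil}=0$ whenever $i\le p<l$. Put $f_l=\sum_{j\le p,\,j\ne l}t_{ljj}$. Then*

$$\sum_{i\le p}\Delta_i+\sum_{l\le p}f_l^2=\sum_{l\le p}(t_{lll}+f_l)\,\bar h_l.$$

**Proof of Lemma 1:** Let $m_l=\sum_jt_{ljj}=\sum_k\kappa_kq_{lk}$. Orthogonality gives

$$\sum_{j,l}t_{ijl}^2=\sum_k\kappa_k^2q_{ik}^2=\sum_lt_{iil}m_l.$$

Sum over $i\le p$. By hypothesis the right side becomes $\sum_{l\le p}(t_{lll}+f_l)m_l$. Now substitute $m_l=t_{lll}-f_l+\bar h_l$. □

**Lemma 2** *Let $n=3$, let $\kappa_1\kappa_2\kappa_3\ne0$, and let $Q$ be orthogonal. If*

$$t_{122}+2t_{133}=0,\qquad t_{211}-t_{233}=0,\qquad 2t_{311}+t_{322}=0,$$

*then $Q$ is a signed permutation matrix.*

**Proof of Lemma 2:** Let $D=\mathrm{diag}(d_1,d_2,d_3)=\mathrm{diag}(1,0,-1)$ and $C=Q^TDQ$. The hypothesis says that the vector $v$ with entries

$$v_i=\sum_j(d_i-d_j)t_{ijj}=\sum_k\kappa_kq_{ik}(d_i-C_{kk})$$

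is zero. We have $(Q^Tv)_l=\sum_{k\ne l}C_{lk}\kappa_k$. Since $C$ is symmetric, $v=0$ is therefore equivalent to

$$\begin{bmatrix}0&\kappa_3&\kappa_2\\ \kappa_3&0&\kappa_1\\ \kappa_2&\kappa_1&0\end{bmatrix}\begin{bmatrix}C_{23}\\C_{13}\\C_{12}\end{bmatrix}=0.\tag{5}$$

The determinant is $2\kappa_1\kappa_2\kappa_3$, so $C$ is diagonal. The columns of $Q$ are thus eigenvectors of $D$, whose eigenvalues are distinct. □

**Lemma 3** *Let $n\ge4$, $p=n-3$, $M=10^4n^5\rho^6$, and $1/\rho\le|\kappa_k|\le1$ for all $k$. Suppose that $Q$ is orthogonal, that all entries in (3) have zero mean, and that $|\bar h_p|\le3/M$. Then each of the first $p$ rows of $Q$ is a signed coordinate vector.*

**Proof of Lemma 3:** We first show that these rows are close to signed coordinate vectors. We have

$$|t_{ppp}+f_p|=\Big|\sum_k\kappa_kq_{pk}\sum_{j\le p}q_{jk}^2\Big|\le\sqrt n.$$

Since $\bar h_l=0$ for $l<p$, Lemma 1 gives $\sum_{i\le p}\Delta_i\le3\sqrt n/M$.

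The symmetric matrix $[t_{ijl}]_{j,l}$ has eigenvalues $\kappa_kq_{ik}$. Its squared Frobenius distance from $t_{iii}e_ie_i^T$ is $\Delta_i$. By the Eckart–Young theorem, there is an index $k(i)$ with $\sum_{k\ne k(i)}\kappa_k^2q_{ik}^2\le\Delta_i$. Hence

$$\varepsilon^2:=\sum_{i\le p}\sum_{k\ne k(i)}q_{ik}^2\le\frac{3\sqrt n\,\rho^2}{M}<\frac1{(80n^2\rho^2)^2}.\tag{6}$$

In particular $q_{i,k(i)}^2>1/2$, so the indices $k(i)$ are distinct. Relabel the sources so that $k(i)=i$.

We next show that the off-diagonal entries of these rows are of order $\varepsilon^2$. The equation $0=t_{iij}=\kappa_iq_{ii}^2q_{ji}+\sum_{k\ne i}\kappa_kq_{ik}^2q_{jk}$ gives

$$|q_{ji}|\le2\rho\varepsilon^2\qquad(i\le p,\ j>i,\ j\ne p).\tag{7}$$

For $i\le p$ and $k\ne i$, consider $\sum_jq_{ji}q_{jk}=0$. The terms with $j\le p$ and $j\notin\{i,k\}$ contribute at most $\varepsilon^2$ in absolute value. By (7), the three terms with $j>p$ contribute at most $6\rho\varepsilon^2$. As $|q_{ii}|>1/2$, we obtain

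$$|q_{ik}|\le2|q_{ki}|+14\rho\varepsilon^2.\tag{8}$$

Together, (7) and (8) bound every off-diagonal entry in the first $p$ rows by $18\rho\varepsilon^2$, except for $q_{ip}$ and $q_{pi}$ with $i<p$.

For those entries we use

$$0=\bar h_i=\sum_k\kappa_kq_{ik}w_k,\qquad w_k=2\sum_{j\le p,\,j\ne i}q_{jk}^2+\sum_{j>p}q_{jk}^2.$$

Here $0\le w_k\le2$, $w_i\le2\varepsilon^2$ and $w_p\ge1$. Therefore

$$|q_{ip}|\le\rho\,\big(2\varepsilon^2+36(n-2)\rho\varepsilon^2\big)\le36n\rho^2\varepsilon^2,$$

and (8) gives $|q_{pi}|\le80n\rho^2\varepsilon^2$.

Fewer than $n^2$ entries contribute to $\varepsilon^2$, so $\varepsilon\le80n^2\rho^2\varepsilon^2$. With (6), this forces $\varepsilon=0$. □

**Theorem 1 (Main Theorem)** *Assume A1 and A2, and consider averaged rules of the form (1).*

*i) For every $n\ge2$ and $\gamma>0$, Algorithm 1 is valid on $\mathcal S_*$.*

*ii) For $n=3$, Algorithm 2 is valid on $\mathcal S_\infty$. For $n\ge4$ and $1<\rho<\infty$, it is valid on $\mathcal S_\rho$.*

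*iii) Let $n\ge2$. A feedforward rule that has an exponentially stable equilibrium for some law in $\mathcal S_*$ has a spurious equilibrium for some law in $\mathcal S_*$.*

*iv) For $n=2$, statement iii) also holds with $\mathcal S_\rho$ in place of $\mathcal S_*$, for every $1<\rho\le\infty$.*

Since $\mathcal S_\rho\subseteq\mathcal S_\infty\subset\mathcal S_*$, these statements give the table in Section 1.

**Proof of Main Theorem:** To examine stability at a signed permutation $P$, we replace $s$ by $Ps$. We call the new skewnesses $\sigma_i$ and write $G=I+Z$. Then

$$t_{ijj}=\sigma_jZ_{ij}+O(\|Z\|^2)\qquad(i\ne j).\tag{9}$$

**i)** At an equilibrium, $G=Q$ is orthogonal and $\bar h_1=\dots=\bar h_n=0$. By Lemma 1 with $p=n$, every $\Delta_i$ is zero, so the tensor $[t_{ijl}]$ is diagonal. For $i\ne j$ it follows that

$$\kappa_kq_{ik}q_{jk}=\sum_lt_{ijl}q_{lk}=0.$$

Each column with $\kappa_k\ne0$ is thus a signed coordinate vector. At most one column remains, and orthogonality makes it one as well. Conversely, every signed permutation gives an equilibrium, for every $u$.

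For stability, choose $P$ so that $\sigma_{n-1}\ge0$ and all other $\sigma_i>0$. With $L=I+ue_ne_1^T$,

$$\dot G=\{L^{-1}(I-GG^T+\bar B)L-\gamma\bar h_ne_ne_1^T\}G.$$

The right side vanishes at $Z=0$ for all $u$. Hence, for a linear map $J$,

$$\dot Z=JZ+O\big((|u|+\|Z\|)\|Z\|\big),\qquad \dot u=O(\|Z\|).$$

By (9), $J$ is block triangular when the variables are taken in the following order.

1. Each $Z_{ii}$ has eigenvalue $-2$.
2. Each pair $(Z_{ij},Z_{ji})$ with $i<j<n$ has eigenvalues $-2$ and $-\sigma_i$. Here $i\le n-2$.
3. Each pair $(Z_{in},Z_{ni})$ with $1<i<n$ has eigenvalues $-2$ and $-2\sigma_n$.
4. The pair $(Z_{1n},Z_{n1})$ has the block
$$\begin{bmatrix}-1-2\sigma_n&-1\\-1+2\sigma_n&-1-2\gamma\sigma_1\end{bmatrix},$$
with negative trace and determinant $4\sigma_n+2\gamma\sigma_1(1+2\sigma_n)>0$.

All eigenvalues of $J$ therefore have negative real part. A quadratic Lyapunov function for $J$ shows that $Z$ decays exponentially as long as $|u|+\|Z\|$ is small. During that time $u$ changes by $O(\|Z(0)\|)$. So for initial states close enough to $(Z,u)=(0,0)$, the decay continues for all time.

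**ii)** For $n=3$, Lemma 2 excludes spurious equilibria. Let $n\ge4$, and let $G=Q$ be an equilibrium. The equations $\bar B=0$ are linear and homogeneous in the $\kappa_k$, so we may scale these to have $\max_k|\kappa_k|=1$. Then $|t_{ijj}|\le1$, and $\bar B_{ab}=0$ implies $|\bar h_p|\le3/M$.

By Lemma 3, the first $p$ outputs are sources up to sign. In particular $\bar h_p=0$. The last three outputs are an orthogonal mixture of the three remaining sources, and Lemma 2 shows that they are separated too.

For stability, choose $P$ so that all $\sigma_i>0$. In the linearized system, $Z+Z^T$ decays at rate 2, so it suffices to treat antisymmetric $Z$. The system is again block triangular:

- The first entries in (3) give $\dot Z_{ij}=-\sigma_iZ_{ij}$.
- For $i<p$, we get $\dot Z_{ip}=-2\sigma_pZ_{ip}$ plus terms in the preceding variables.
- The linearization of $\bar h_p$ involves only these two groups.

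By (4), the remaining diagonal block is

$$\dot Z_{ab}=-\sigma_bZ_{ab}-2\sigma_cZ_{ac},\qquad \dot Z_{bc}=-\sigma_cZ_{bc}-\sigma_aZ_{ab},\qquad \dot Z_{ac}=-2\sigma_aZ_{ac}-\sigma_bZ_{bc}.$$

Its characteristic polynomial is

$$(\lambda+2\sigma_a)(\lambda+\sigma_b)(\lambda+\sigma_c)+2\sigma_a\sigma_b\sigma_c.$$

This is positive at $\lambda=0$. At any other $\lambda$ with $\mathrm{Re}\,\lambda\ge0$, the first term has larger modulus than the second. So all roots have negative real part.

**iii)** Suppose that no law in $\mathcal S_*$ gives a spurious equilibrium. The group $O(n)$ is invariant under the averaged rule, which restricts to the vector field

$$\dot Q=V_\mu(Q)Q,\qquad V_\mu(Q)=E\{B(Qs)\}.$$

Fix a small closed ball about $0$ in the space of antisymmetric matrices. Take it so small that $X\mapsto e^X$ is a chart on it, and $e^X$ is a signed permutation only for $X=0$. For every $\mu\in\mathcal S_*$, the map $X\mapsto V_\mu(e^X)$ has no zero on the boundary. Let $d(\mu)$ be its Brouwer degree on the ball.

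We claim that $d$ is constant on $\mathcal S_*$. Fix $\nu\in\mathcal S_\infty$. Given $\mu\in\mathcal S_*$, change its marginals one at a time through the mixtures $(1-\tau)\mu_k+\tau\nu_k$, $0\le\tau\le1$. Begin with the unskewed marginal, if there is one. Mixing preserves A2, and only the marginal being changed can have zero skewness. The path therefore stays in $\mathcal S_*$, and homotopy invariance gives $d(\mu)=d(\nu)=:d$.

Let $P\mu$ be the law of $Ps$. Since $V_\mu(e^XP)=V_{P\mu}(e^X)$, the vector field has index $d$ at every signed permutation $P$. (A point that is not a zero has index $0$.) By the Poincaré–Hopf theorem [5], the indices of a vector field with isolated zeros on a closed manifold sum to its Euler characteristic. This is zero for $O(n)$, which carries a nowhere vanishing invariant field. Thus $2^nn!\,d=0$.

An exponentially stable equilibrium, however, has a nonsingular Jacobian and index $(-1)^{n(n-1)/2}$. This is a contradiction.

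**iv)** Put $\beta=B_{12}$ and $R_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}$. On rotations the averaged rule is

$$\dot\theta=v(\theta;\mu):=E\{\beta(R_\theta s)\}.$$

Suppose that there is no spurious equilibrium on $\mathcal S_\rho$, and that $\mu^*\in\mathcal S_\rho$ has an exponentially stable equilibrium. After a signed permutation of the sources, $v(0;\mu^*)=0$ and $\partial_\theta v(0;\mu^*)<0$.

Call $\mu^\tau=((1-\tau)\mu_k+\tau\nu_k)_{k=1,2}$ the *segment* from $\mu$ to $\nu$. Along a segment, $v$ and $\partial_\theta v$ are polynomials in $\tau$. If $\mu\in\mathcal S_\rho$, then $\mu^\tau\in\mathcal S_\rho$ for small $\tau\ge0$.

*Step 1: the zeros of $v$.* Take the segment from $\mu^*$ to any law $\nu$ satisfying A2. For small $\tau$, the function $v(\cdot\,;\mu^\tau)$ changes sign near $0$. Its zero there is not spurious, so it lies at $\theta=0$. The polynomial $v(0;\mu^\tau)$ therefore vanishes identically, and $v(0;\nu)=0$. Rotating the sources gives $v(j\pi/2;\nu)=0$ for every $\nu$ and every integer $j$.

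*Step 2: the sign of $v$.* Each of the four derivatives $\partial_\theta v(j\pi/2;\cdot)$ is nonzero at a rotated copy of $\mu^*$. Move a short distance along a segment toward each copy in turn. Each move can make one derivative nonzero while keeping the earlier ones nonzero. We reach a law $\mu\in\mathcal S_\rho$ for which all four zeros are simple.

There are no other zeros, so $v(\theta;\mu)\sin2\theta$ has one strict sign for all $\theta\notin\frac\pi2\mathbb Z$. The law of $-s$ gives the same sign, because replacing $s$ by $-s$ shifts $\theta$ by $\pi$.

The skewness vectors allowed in $\mathcal S_\rho$ that have the same signs as those of $\mu$ form an open convex cone $\mathcal K$. Laws with skewness in $\mathcal K$ are joined by segments inside $\mathcal S_\rho$, along which this sign cannot change. The same is true of $-\mathcal K$. Hence $v(\theta;\nu)\sin2\theta$ has one strict sign for all laws $\nu$ with skewness in $\mathcal K\cup-\mathcal K$.

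*Step 3: nearly Gaussian sources.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^2$, and let $\varphi$ be the standard Gaussian density. Take a bounded function $g$ with $E\{g(\xi_1)\xi_1^m\}=0$ for $m=0,1,2$ and $E\{g(\xi_1)\xi_1^3\}=1$.

For $\alpha\in\mathcal K$ and small real $\tau$, the densities $(1+\tau\alpha_kg)\varphi$ satisfy A2 and have skewness vector $\tau\alpha$. Step 1 gives $E\{\beta(\xi)\}=0$, so for these sources

$$v(\theta)=\tau\sum_{k=1}^2\alpha_kE\{\beta(R_\theta\xi)g(\xi_k)\}+O(\tau^2).$$

By Step 2, the sign of $v(\theta)$ does not depend on the sign of $\tau$. So the linear term vanishes. As $\mathcal K$ is open, $E\{\beta(R_\theta\xi)g(\xi_1)\}=0$ for every $\theta$.

The functions $g$ span a dense subspace of the orthogonal complement of the quadratic polynomials in $L^2(\varphi)$. Consequently $E\{\beta(\xi)H_m(w^T\xi)\}=0$ for every unit vector $w$ and every Hermite polynomial $H_m$ with $m\ge3$. Since

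$$H_m(w^T\xi)=\sum_k\binom mk w_1^kw_2^{m-k}H_k(\xi_1)H_{m-k}(\xi_2),$$

all Hermite coefficients of $\beta$ of total degree at least three vanish. Thus $\beta$ is a polynomial of degree at most two. Then $v$ does not depend on $\theta$, which contradicts $\partial_\theta v(0;\mu^*)<0$. □

## 4 Examples

### 4.1 Example 1: A Weakly Skewed Source

The speech experiment in [3] has three sources with skewnesses $1.97$, $1.05$ and $0.04$, and it uses three lateral connections. For independent sources with these skewnesses, Algorithm 2 is valid with none. It remains valid when $0.04$ is replaced by any nonzero number.

At $\kappa_3=0$, the spurious equilibrium predicted by part iii) can be written down. Let

$$C=\frac1{\sqrt{\kappa_1^2+\kappa_2^2}}\begin{bmatrix}0&0&\kappa_2\\0&0&-\kappa_1\\ \kappa_2&-\kappa_1&0\end{bmatrix}.$$

This matrix has eigenvalues $1,0,-1$, so $C=Q^TDQ$ for an orthogonal $Q$. It satisfies (5) and is not diagonal. Hence $Q$ is a spurious equilibrium of Algorithm 2. Algorithm 1 has none for the same sources.

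### 4.2 Example 2: Equilibria and Convergence

The absence of spurious equilibria does not imply that every trajectory separates. Take Algorithm 2 with $n=4$. On $O(4)$ the first row of $Q$ obeys

$$\dot q_{1k}=q_{1k}(\kappa_kq_{1k}-t_{111}).$$

The unit vector proportional to $(1/\kappa_1,\dots,1/\kappa_4)$ is stationary for this equation. If the first output starts at this mixture, it stays there, while the other outputs never come to rest.

## 5 Conclusion

The $n(n-1)/2$ lateral connections of [3] can be replaced by a single one. The resulting averaged rule has an exponentially stable separating equilibrium and no spurious equilibrium, even when one source is unskewed. On that class, no feedforward whitening rule of the form (1) has both properties. Under a known bound $\rho>1$ on the skewness ratios, the last connection can be removed exactly when $n\ge3$.

We have not decided whether it can be removed for $n\ge4$ when all skewnesses are nonzero and no bound is known. The gain $M$ has not been optimized, and the lower bounds do not cover rules that give up whitening.

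## References

[1] A. Boralevi, J. Draisma, E. Horobeţ, and E. Robeva, "Orthogonal and unitary tensor decomposition from an algebraic perspective," *Israel Journal of Mathematics*, Vol. 222, pp. 223-260, 2017.

[2] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. on Signal Processing*, Vol. 44, pp. 3017-3030, 1996.

[3] S. Choi, R.-W. Liu, and A. Cichocki, "A spurious equilibria-free learning algorithm for the blind separation of non-zero skewness signals," *Neural Processing Letters*, Vol. 7, 1998.

[4] G. Mesters and P. Zwiernik, "Non-independent components analysis," arXiv:2206.13668.

[5] J. Milnor, *Topology from the Differentiable Viewpoint*, University Press of Virginia, 1965.

[6] T. F. Móri, V. K. Rohatgi, and G. J. Székely, "On multivariate skewness and kurtosis," *Theory of Probability and Its Applications*, Vol. 38, pp. 547-551, 1993.

[7] J.-P. Nadal and N. Parga, "Redundancy reduction and independent component analysis: Conditions on cumulants and adaptive approaches," *Neural Computation*, Vol. 9, pp. 1421-1456, 1997.

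[8] Á. Ribot, A. Seigal, and P. Zwiernik, "Beyond independent component analysis: identifiability and algorithms," arXiv:2510.07525.

[9] J. Zhu, X.-R. Cao, and Z. Ding, "An algebraic principle for blind separation of white non-Gaussian sources," *Signal Processing*, Vol. 76, pp. 105-115, 1999.
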